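# EVERY BOUNDED PARAMETER WITH A UNIFORMLY ASYMPTOTICALLY LINEAR ESTIMATOR EXTENDS ROBUSTLY TO ALL DISTRIBUTIONS

Claude

*Autonomous unpublished manuscript*

## Abstract

A minimum disparity functional extends the parameter of a parametric model to distributions outside it, without losing efficiency at the model. We prove an extension theorem for arbitrary models, including infinite dimensional ones. Suppose that a bounded real parameter has an estimator, based on independent and identically distributed data, which is asymptotically linear uniformly over the model, with a uniformly square integrable influence function. Then the parameter extends to a functional that has such an estimator uniformly over *all* distributions, and the influence function on the model is unchanged. The hypotheses are also necessary. Replacing a fraction $\epsilon$ of the data moves the new estimator by $o(\epsilon^{1/2})$. Under a matching tail condition, a remainder of order $n^{-1/2-\beta}$ with $0<\beta<1/2$ is preserved, and the bound becomes $O(\epsilon^{1/2+\beta})$. For unbounded parameters, any contamination level at which some estimator has uniformly bounded error can be withstood without changing the influence function on the model.

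*Key Words and Phrases:* Asymptotic linearity, breakdown point, efficiency, minimum disparity, misspecification, semiparametric model.

## 1. Introduction

Let $\mathcal G$ be the set of all distributions on a measurable space, let $\mathcal F\subset\mathcal G$ be a model, and let $\theta:\mathcal F\to\mathbb R$ be a parameter. The observations $X_1,\dots,X_n$ are independent, with a common distribution $G$ that need not belong to $\mathcal F$. An *extension* of $\theta$ is a functional $T$ on $\mathcal G$ that agrees with $\theta$ on $\mathcal F$. It specifies what is being estimated when the model fails. A good extension should move little under contamination, cost no efficiency when the model holds, and admit valid standard errors when it does not.

Minimum disparity functionals were designed to meet the first two demands (Beran 1977; Lindsay 1994). Park and Basu (2004) studied the efficiency and breakdown point of a class of bounded disparities in continuous parametric models. They concluded that estimating the density appeared to be unavoidable if robustness and full efficiency were both wanted. This reliance on the density defeats the third demand: confidence sets for such a functional that are valid over a contamination neighborhood do not shrink, even at the model (Proposition 2.1). The usual extensions of the mean and of many semiparametric parameters have similar defects (Bahadur and Savage 1956; Ritov and Bickel 1990; Robins and Ritov 1997).

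Several authors have met some of the demands. For particular classes of parametric models, Gervini and Yohai (2002), Baraud *et al.* (2017) and Hjort (2026) obtain robustness and full efficiency without kernel smoothing. Roy *et al.* (2026) optimize variance under a breakdown constraint within a family of divergences. Beran (1978) and Wu and Karunamuni (2015) apply the Hellinger distance to semiparametric models. Davies (1998) and Salibian-Barrera and Zamar (2004) prove uniform asymptotic normality for location and scale functionals with bounded influence. Vansteelandt and Dukes (2022) design extensions for regression parameters. Park *et al.* (2023) give inference that is valid under misspecification, but for the Hellinger distance their target is only an approximate projection.

The closest general method is the robust aggregation of estimates computed on blocks of the data (Minsker 2019). There the block size changes with $n$, so that outside the model the target may change as well. We know of no earlier result that supplies a fixed target for an arbitrary model.

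Here we show that all three demands can be met whenever a bounded parameter has a *uniformly linear* estimator on the model, in the sense of Section 2. No structure is imposed on the model or on the estimator.

* The parameter has an extension that is uniformly linear on all of $\mathcal G$, with the same influence function on $\mathcal F$. Confidence intervals for this extension are asymptotically valid uniformly over all distributions. They have the usual length under the model.
* Replacing a fraction $\epsilon$ of the observations changes the estimate by $o(\epsilon^{1/2})$. If the given estimator is efficient, the extension has the smallest possible local sensitivity in the Hellinger metric at the model.
* If the given estimator has order $\beta\in(0,1/2)$, so does the new one. It then has Gaussian deviation bounds under the model, with the asymptotic variance as leading constant, and its contamination error is $O(\epsilon^{1/2+\beta})$.

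For unbounded parameters we obtain uniformity over contamination neighborhoods, at any level at which some estimator has uniformly bounded error.

The construction applies a bounded adjustment function to a new kind of residual: the difference between the given estimate on a block of data and the average of the already adjusted estimates on its two halves. Half-sample differences of this type are used in multilevel simulation (Blanchet and Glynn 2015). Recursive aggregation occurs in the remedian (Rousseeuw and Bassett 1990), and the adjustment function is that of Huber (1964). The main new fact is that, under the model, the errors made by the adjustment at one level are repaired at the following levels. No bias survives in the limit.

Section 2 gives the definitions, the construction and this repair lemma. Section 3 contains the extension theorems. Bias and breakdown are studied in Section 4, and Section 5 lists some models to which the results apply.

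## 2. Extensions and their construction

Write $G\varphi=\int\varphi\,dG$ and $\|\varphi\|_G=(G\varphi^2)^{1/2}$. Let $G_n$ be the empirical distribution, $\mathcal I$ the indicator function, and $\|Y\|_r$ the $L_r$ norm of a random variable. The total variation distance is $d_V(G,G')=\sup_E|G(E)-G'(E)|$. The letter $B$ denotes finite constants that may change from line to line. They do not depend on the sample size, the level of the construction or the underlying distribution.

A functional $T$ is **uniformly linear** on $\mathcal H\subset\mathcal G$, with estimator $T_n$ and influence function $\psi_G$, if $G\psi_G=0$ and

(a) $t(M)=\sup_{G\in\mathcal H}\|\psi_G\,\mathcal I(|\psi_G|>M)\|_G\to0$ as $M\to\infty$;

(b) $R_n=T_n-T(G)-G_n\psi_G$ is $o_p(n^{-1/2})$, uniformly in $G\in\mathcal H$.

It has **order** $\beta\in(0,1/2)$ if, in addition,

$$t(M)=O\big(M^{-2\beta/(1-2\beta)}\big)\quad\text{and}\quad R_n=O_p(n^{-1/2-\beta})\ \text{ uniformly in }G\in\mathcal H .$$

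This condition on $t$ holds if the moments of $\psi_G$ of order $2/(1-2\beta)$ are bounded. We put $\sigma(G)=\|\psi_G\|_G$, which is bounded by (a). To verify (a) we will use the elementary inequality

$$\|\psi\,\mathcal I(|\psi|>M)\|_G\le2\|\psi-\varphi\|_G\qquad\text{if }|\varphi|\le M/2. \tag{1}$$

By Taylor's theorem, a function of finitely many uniformly linear functionals is uniformly linear if its first two derivatives are bounded. Its influence function is given by the chain rule.

We first show that minimum disparity functionals are not uniformly linear near the model. Let $\rho_C(g,f)=\int D(g,f)$, where $D(g,f)=C(g/f-1)f$ and $C$ is strictly convex and continuously differentiable, with $C(0)=C'(0)=0$. As in Park and Basu (2004), assume that $C'$ and the residual adjustment function $A(\delta)=(\delta+1)C'(\delta)-C(\delta)$ are bounded. The argument is of the kind used by Bahadur and Savage (1956) and Donoho (1988).

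**PROPOSITION 2.1.** *Let $\{f_\theta\}$ be an identifiable family of Lebesgue densities, indexed by a compact interval and continuous in $L_1$. Suppose that it has a nonzero $L_1$ derivative $f'$ at an interior point $\theta_0$, and put $F=F_{\theta_0}$. Let $T_C(G)$ minimize $\rho_C(g,f_\theta)$. For each $\epsilon\in(0,1)$ there is $c>0$ such that the following holds for every $n$. If a confidence set covers $T_C(G)$ with probability at least $1-\alpha$ for all absolutely continuous $G=(1-\epsilon)F+\epsilon K$, then its diameter is at least $c$ with $F$-probability at least $1-2\alpha$.*

PROOF. Let $E=\{f'>0,\ f_{\theta_0}>0\}$ and $g_0=f_{\theta_0}(1-\epsilon\mathcal I_E)$. The function $D$ is Lipschitz in both arguments. The derivative of $\int D(g_0,f_\theta)$ at $\theta_0$ is $-A(-\epsilon)\int_Ef'\ne0$, so $\theta_0$ does not minimize this integral.

Divide $E$ into $M$ cells of equal probability, and draw $N$ cells independently and uniformly. Form $g$ by adding to $g_0$, for each draw, the mass $\epsilon F(E)/N$ spread over that cell according to $F$. This is an admissible contamination. As $M/N\to\infty$, the model probabilities of the selected cells tend to zero uniformly in $\theta$. Hence

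$$\rho_C(g,f_\theta)\to\int D(g_0,f_\theta)+\epsilon F(E)C'(\infty),$$

uniformly in $\theta$ and in the draws. Thus $|T_C(G)-\theta_0|\ge c$ for some $c>0$ whenever $M/N$ is large.

Averaged over the draws, the law of the sample is within $n^2/N$ of $F^n$ in total variation, since the two can be coupled unless two observations use the same draw. Let $N\to\infty$. Under $F$, the confidence set contains a point at distance at least $c$ from $\theta_0$ with probability at least $1-\alpha$. It also contains $\theta_0$ with probability at least $1-\alpha$. $\square$

For a statistic $\phi$ of $k$ observations, let $U_n\phi$ be its average over all ordered $k$-tuples of distinct observations, and put

$$\dot\phi_G(x)=\sum_{i=1}^k\{E_G(\phi\mid X_i=x)-E_G\phi\}.$$

The map $\phi\mapsto\dot\phi_G$ is linear. It is unchanged when $\phi$ is averaged over disjoint blocks, and it sends $G_k\varphi$ to $\varphi-G\varphi$. The next lemma collects standard facts (Hoeffding 1948, 1963).

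**LEMMA 2.2.** *If $\phi$ is square integrable, then $\|\dot\phi_G\|_G^2\le k\,\mathrm{Var}_G\phi$. If $|\phi|\le\tau$ and $n\ge k$, then:*

*(i) $|\dot\phi_G|\le2k\tau$, $\ \|U_n\phi-E_G\phi\|_2\le\tau(k/n)^{1/2}$, and $\|U_n\phi-E_G\phi-G_n\dot\phi_G\|_2\le\tau k/n$;*

*(ii) replacing at most $\epsilon n$ observations changes $U_n\phi$ by at most $2\tau\min(1,k\epsilon)$, and the same bound holds for $|E_G\phi-E_{G'}\phi|$ if $d_V(G,G')\le\epsilon$;*

*(iii) the moment generating function of $U_n\phi$ is at most that of the mean of $\lfloor n/k\rfloor$ independent copies of $\phi$.*

PROOF. We may symmetrize $\phi$. If the components of degree $c$ in its Hoeffding decomposition have total variance $v_c$, those of $U_n\phi$ have total variance $v_c\binom kc/\binom nc\le v_c(k/n)^c$. Also $\|\dot\phi_G\|_G^2=kv_1$. This proves the first assertion and (i). Part (ii) is a union bound. Part (iii) is Jensen's inequality, since $U_n\phi$ is an average of block means over permutations of the sample. $\square$

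We now describe the construction. Let $\hat\theta_n$ be the given estimator, and let $A_\tau(x)=\max\{-\tau,\min(x,\tau)\}$. Given positive numbers $\lambda_j$, put $\tau_j=\lambda_j2^{-j/2}$. Define statistics $S_j$ of $2^j$ observations by $S_0=0$ and

$$\bar S_j=\tfrac12(S'_{j-1}+S''_{j-1}),\qquad \Delta_j=A_{\tau_j}(\hat\theta_{2^j}-\bar S_j),\qquad S_j=\bar S_j+\Delta_j. \tag{2}$$

Here and below, primes denote evaluation on the first and second halves of a block. Whatever the data, $|\Delta_j|\le\tau_j$. The following lemma shows that this restriction does no harm under the model.

**LEMMA 2.3.** *Let $\theta$ be bounded and uniformly linear on $\mathcal F$, with estimator $\hat\theta_n$ and influence function $\psi_F$. There is a nonincreasing sequence $\lambda_j\to0$ such that*

$$\big\|S_j-\theta(F)-G_{2^j}\psi_F\big\|_2\le\tau_j\qquad\text{under every }F\in\mathcal F,\ \text{for all }j\ge0. \tag{3}$$

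*If $\theta$ has order $\beta$, one may take $\lambda_j=\Lambda2^{-\beta j}$ with any sufficiently large $\Lambda$.*

PROOF. If $\theta$ has order $\beta$, let $\eta_j=2^{-\beta j}$. Otherwise put $\beta=1/4$ and choose $\eta_j\downarrow0$ so slowly that $\eta_0\ge1$, $\eta_j\ge2^{-\beta}\eta_{j-1}$, $t(2^{j/4})\le\eta_j$, and

$$\sup_FP_F(2^{j/2}|R_{2^j}|>\eta_j)\to0 .$$

We take $\lambda_j=\Lambda\eta_j$. We may assume that $|\hat\theta_n|\le\sup|\theta|+1$, since truncating there changes the estimator with probability tending uniformly to zero. In both cases, the variables $2^{j/2}R_{2^j}/\eta_j$ are then tight, uniformly in $j$ and $F$.

Fix $F$, and write $k=2^j$. Let $\varphi_j$ be the function $\psi_F\,\mathcal I(|\psi_F|\le k^{1/2-\beta})$ minus its mean. Then

$$|\varphi_j|\le2\eta_j\sqrt k,\qquad\|\psi_F-\varphi_j\|_F\le B\eta_j. \tag{4}$$

Put $L_j=\theta(F)+G_k\varphi_j$ and

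$$e_j=\sqrt k(S_j-L_j),\qquad x_j=\sqrt k(\bar S_j-L_j),\qquad y_j=\sqrt k(\hat\theta_k-L_j).$$

By (4), the variables $y_j/\eta_j$ are uniformly tight. By (2),

$$e_j=x_j+A_{\lambda_j}(y_j-x_j),\qquad x_j=\frac{e'_{j-1}+e''_{j-1}}{\sqrt2}+\xi_j,$$

where $\xi_j=\sqrt k\,G_k(\varphi_{j-1}-\varphi_j)$.

The map $y\mapsto x+A_\lambda(y-x)$ is 1-Lipschitz, its range has length $2\lambda$, and its absolute value at $y=0$ is $(|x|-\lambda)_+$. Therefore

$$|e_j|\le\frac{Y'+Y''}{\sqrt2}+|\xi_j|+\min(|y_j|,2\lambda_j),\qquad Y=\big(|e_{j-1}|-\lambda_j/\sqrt2\big)_+ . \tag{5}$$

Choose $r\ge2$ and $c\in(0,1/2)$ such that

$$2^\beta\big(2^{1/r-1/2}+2^\beta c\big)<1. \tag{6}$$

This is possible because $\beta<1/2$.

For a centered function $\varphi$, the inequality of Rosenthal (1970) gives $\|\sqrt k\,G_k\varphi\|_r\le B(\|\varphi\|_F+k^{-1/2}\sup|\varphi|)$. Thus $\|\xi_j\|_r\le B\eta_j$. By this and the tightness of $y_j/\eta_j$, the last two terms in (5) together have $L_r$ norm at most $\zeta(\Lambda)\lambda_j$. Here $\zeta(\Lambda)$ does not depend on $j$ or $F$, and tends to zero as $\Lambda\to\infty$.

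For the first term, put $s=\|e_{j-1}\|_r$ and note that

$$Y'+Y''\le\max(Y',Y'')+Y'\,\mathcal I(Y''>0).$$

The maximum has norm at most $2^{1/r}s$. By independence and Markov's inequality, the second summand has norm at most $s\cdot\sqrt2\,s/\lambda_j$. Hence

$$\|e_j\|_r\le\big(2^{1/r-1/2}+s/\lambda_j\big)s+\zeta(\Lambda)\lambda_j. \tag{7}$$

Since $e_0$ is bounded, $\|e_0\|_r\le c\lambda_0$ for large $\Lambda$. If $s\le c\lambda_{j-1}$, then $s\le2^\beta c\lambda_j$, and (6) and (7) give $\|e_j\|_r\le c\lambda_j$, provided that $\Lambda$ exceeds a fixed constant. This bound therefore holds for all $j$. By (4), the left side of (3) is at most $(c\lambda_j+B\eta_j)/\sqrt k$, which is at most $\tau_j$ for large $\Lambda$. $\square$

From (3) and Lemma 2.2 we obtain, for $F\in\mathcal F$,

$$\Big|\sum_{l\le j}E_F\Delta_l-\theta(F)\Big|\le\tau_j,\qquad\Big\|\sum_{l\le j}\dot\Delta_{l,F}-\psi_F\Big\|_F\le\lambda_j. \tag{8}$$

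## 3. Asymptotic linearity and normality

When the parameter has a positive order, the recursion (2) is all that is needed.

**THEOREM 3.1.** *Let $\theta$ be bounded and uniformly linear of order $\beta\in(0,1/2)$ on $\mathcal F$. With $\lambda_j$ as in Lemma 2.3 and $J=\lfloor\log_2n\rfloor$, put*

$$T(G)=\sum_{j\ge1}E_G\Delta_j,\qquad T_n=U_nS_J=\sum_{j=1}^JU_n\Delta_j .$$

*Then $T$ extends $\theta$ and is uniformly linear of order $\beta$ on $\mathcal G$, with the same influence function on $\mathcal F$. Moreover, $\sup_{G\in\mathcal G}\|R_n\|_2\le Bn^{-1/2-\beta}$.*

PROOF. Since $\|\dot\Delta_{j,G}\|_G\le\lambda_j$, the series $\psi_G=\sum_j\dot\Delta_{j,G}$ converges in $L_2(G)$. By (8), $T$ and $\psi_G$ take the required values on $\mathcal F$.

The sum of the first $a$ terms of $\psi_G$ is bounded by $B2^{(1/2-\beta)a}$, and the rest has norm at most $B2^{-\beta a}$. By (1), $t(M)=O(M^{-2\beta/(1-2\beta)})$. Finally, Lemma 2.2(i) gives

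$$\|R_n\|_2\le\sum_{j\le J}\frac{2^j\tau_j}{n}+\sum_{j>J}\tau_j+\frac1{\sqrt n}\sum_{j>J}\lambda_j\le Bn^{-1/2-\beta}.\qquad\square$$

Without a rate, the $\lambda_j$ need not be summable, and the influence functions of the successive levels could accumulate outside the model. We prevent this by switching the levels off when their combined variability becomes larger than the model allows.

**THEOREM 3.2.** *Let $\theta$ be bounded and uniformly linear on $\mathcal F$. Then $\theta$ has an extension $T$ that is uniformly linear on $\mathcal G$, with the same influence function on $\mathcal F$.*

PROOF. Take $\lambda_j$ from Lemma 2.3. Choose integers $0=a_0<a_1<\cdots$ with $\sum_i\lambda_{a_i}<\infty$.

*Step 1: monitoring the variance.* Suppose that $a=a_i<j\le a_{i+1}$. Let $Z_j$ be $2^{j/2}$ times the difference between $S_j$ and the average of $S_a$ over the $2^{j-a}$ consecutive sub-blocks. Let $v_j(G)$ be the standard deviation of $Z_j$. By Lemma 2.2,

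$$\Big\|\sum_{l=a+1}^j\dot\Delta_{l,G}\Big\|_G\le v_j(G). \tag{9}$$

By (3), $v_j(F)\le2\lambda_a$ on $\mathcal F$. Define a statistic of $2^{j+1}$ observations and its mean by

$$\chi_j=\mathcal I\big(|Z'_j-Z''_j|>2^{10}\lambda_a\big),\qquad u_j(G)=E_G\chi_j .$$

Chebyshev's inequality gives $u_j\le2^{-17}$ on $\mathcal F$. We claim that, for every $G$,

$$u_l(G)\le2^{-16}\ \text{ for }a<l\le j\qquad\Longrightarrow\qquad v_j(G)\le B\lambda_a. \tag{10}$$

Let $z_l=\|Z_l-E_GZ_l\|_4$. For this argument only, set $Z_a=0$ and $z_a=v_a=0$. We have $Z_l=(Z'_{l-1}+Z''_{l-1})/\sqrt2+2^{l/2}\Delta_l$, so

$$z_l\le\big(\tfrac12z_{l-1}^4+\tfrac32v_{l-1}^4\big)^{1/4}+2\lambda_a\le0.841\,z_{l-1}+1.107\,v_{l-1}+2\lambda_a .$$

By the Cauchy–Schwarz inequality,

$$2v_l^2=E_G(Z'_l-Z''_l)^2\le2^{20}\lambda_a^2+4u_l^{1/2}z_l^2 .$$

Under the hypothesis of (10), it follows that $v_l\le2^{10}\lambda_a+z_l/11$. Thus $z_l\le0.95\,z_{l-1}+B\lambda_a$. This gives $v_j\le z_j\le B\lambda_a$, as claimed.

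*Step 2: the extension.* Choose a smooth function $\gamma:[0,1]\to[0,2]$ that is zero on $[0,2^{-17}]$ and equals 2 on $[2^{-16},1]$. Choose a smooth nonincreasing function $w$ that equals 1 on $[0,1]$ and is zero on $[2,\infty)$. Put

$$V_j(G)=\sum_{l=1}^j(5/4)^{j-l}\gamma(u_l(G)),\qquad W_j=w(V_j),\qquad T(G)=\sum_{j\ge1}W_j(G)\,E_G\Delta_j .$$

Since $V_j\ge\frac54V_{j-1}$, the weights have the following properties.

* They are nonincreasing in $j$.
* At each $G$, we have $w'(V_j)\ne0$ for at most four values of $j$.
* If $W_j>0$, then $u_l<2^{-16}$ for all $l\le j$.
* On $\mathcal F$, all $V_j$ vanish and all $W_j$ equal 1.

In particular, $T=\theta$ on $\mathcal F$ by (8).

*Step 3: the influence function.* Suppressing $G$, define

$$\dot V_j=\sum_{l\le j}(5/4)^{j-l}\gamma'(u_l)\dot\chi_l,\qquad\dot W_j=w'(V_j)\dot V_j,\qquad\psi_j=W_j\dot\Delta_j+(E_G\Delta_j)\dot W_j .$$

Because $5/4<\sqrt2$, Lemma 2.2 gives $\|\dot W_j\|_G\le B2^{j/2}$. Hence the second term of $\psi_j$ has norm at most $B\lambda_j$, and it is nonzero for at most four indices.

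For the first terms we use summation by parts. The norm of $\sum_{m<j\le m'}W_j\dot\Delta_j$ is at most the largest norm of $\sum_{m<j\le l}\dot\Delta_j$ over those $l\le m'$ with $W_l>0$. For such $l$, (10) applies at every index up to $l$. Splitting the sum at the $a_i$ and using (9), we obtain

$$\sup_{G\in\mathcal G}\ \sup_{m'>m}\Big\|\sum_{m<j\le m'}\psi_j\Big\|_G\le B\sum_{i:\,a_{i+1}>m}\lambda_{a_i}\longrightarrow0\qquad(m\to\infty). \tag{11}$$

Thus $\psi_G=\sum_j\psi_j$ exists. Each partial sum is bounded uniformly in $G$, so (1) and (11) give condition (a). On $\mathcal F$ we have $\psi_j=\dot\Delta_j$, and (8) identifies the sum with $\psi_F$.

*Step 4: the estimator.* Let $J=\lfloor\log_2n\rfloor-1$. Define $\hat V_j$ and $\hat W_j$ by substituting $U_n\chi_l$ for $u_l$, and put

$$T_n=\sum_{j=1}^J\hat W_j\,U_n\Delta_j .$$

Lemma 2.2(i), Taylor's theorem and summation of geometric series give

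$$\|\hat V_j-V_j\|_2\le B(2^j/n)^{1/2},\qquad E_G|\hat V_j-V_j-G_n\dot V_j|\le B2^j/n .$$

Another Taylor expansion gives the same two bounds with $W$ in place of $V$. Expanding the product and using the Cauchy–Schwarz inequality, we get

$$E_G\big|\hat W_jU_n\Delta_j-W_jE_G\Delta_j-G_n\psi_j\big|\le B\tau_j2^j/n .$$

Consequently,

$$E_G|R_n|\le\frac Bn\sum_{j\le J}\lambda_j2^{j/2}+\sum_{j>J}\tau_j+\frac1{\sqrt n}\Big\|\sum_{j>J}\psi_j\Big\|_G .$$

Since $\lambda_j\to0$ and (11) holds, each term is $o(n^{-1/2})$ uniformly in $G$. This is condition (b). $\square$

**COROLLARY 3.3.** *In Theorems 3.1 and 3.2, the Prokhorov distance between the law of $\sqrt n\{T_n-T(G)\}$ and $N(0,\sigma^2(G))$ tends to zero uniformly over $\mathcal G$. For each $\alpha\in(0,1)$ there are intervals $I_n$ such that*

$$\liminf_{n\to\infty}\ \inf_{G\in\mathcal G}P_G\{T(G)\in I_n\}\ge1-\alpha .$$

*Their length is $n^{-1/2}\{2z_{\alpha/2}\sigma(G)+o_p(1)\}$ uniformly, where $z_{\alpha/2}$ is the upper normal quantile.*

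PROOF. Condition (a) implies Lindeberg's condition along every sequence of distributions. This proves the first assertion.

Split the data into $N$ batches of size $\lfloor n/N\rfloor$, and apply the estimator to each. Let $\hat\sigma^2$ be the batch size times the sample variance of the results. For fixed $N$, its law is uniformly approximated by that of $\sigma^2(G)\chi^2_{N-1}/(N-1)$. Thus $\hat\sigma$ is uniformly consistent if $N\to\infty$ slowly enough.

Take $I_n=T_n\pm n^{-1/2}(z_{\alpha/2}\hat\sigma+\zeta_n)$. Here $\zeta_n\to0$ more slowly than the Prokhorov distance and the error of $\hat\sigma$. The extra term $\zeta_n$ ensures coverage also where $\sigma(G)$ is small or zero. $\square$

REMARK. The hypotheses of Theorem 3.2 are necessary. Uniform linearity on $\mathcal F$ follows from the conclusion by restriction, and the necessity of boundedness is shown after Theorem 4.1. Vector parameters can be extended one coordinate at a time. The influence functions, and hence the full asymptotic covariance matrix on the model, are preserved.

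## 4. Bias and breakdown point analysis

Let $H(G,G')$ be the Hellinger distance, with $H^2=\int(\sqrt{dG}-\sqrt{dG'})^2$.

**THEOREM 4.1.** *Let $T$ and $T_n$ be as constructed in Theorem 3.1 or Theorem 3.2.*

*(i) There is a function $b(\epsilon)=o(\epsilon^{1/2})$ such that $|T(G)-T(G')|\le b(\epsilon)$ whenever $d_V(G,G')\le\epsilon$. For every $n$ and every data set, replacing at most $\epsilon n$ observations changes $T_n$ by at most $b(\epsilon)$. In Theorem 3.1 one may take $b(\epsilon)=B\epsilon^{1/2+\beta}$.*

*(ii) Uniformly in $G$ and $G'$, as $H(G,G')\to0$,*

$$|T(G')-T(G)|\le\{2\sigma(G)+o(1)\}\,H(G,G').$$

PROOF. (i) By Lemma 2.2(ii), either perturbation changes the mean or the $U$-statistic of $\Delta_j$ by at most $2\tau_j\min(1,2^j\epsilon)$. It changes the $j$th weight by at most $\min(1,B2^j\epsilon)$. We may therefore take

$$b(\epsilon)=B\sum_j\tau_j\min(1,2^j\epsilon)=B\epsilon^{1/2}\sum_j\lambda_j\min\big\{(2^j\epsilon)^{1/2},(2^j\epsilon)^{-1/2}\big\}.$$

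The minima decrease geometrically on both sides of $j=\log_2(1/\epsilon)$. Both bounds on $b$ follow.

(ii) Consider pairs $G_{(i)},G'_{(i)}$ at distances $h_i\to0$. Passing to a subsequence, assume that

$$\sigma(G_{(i)})\to s,\qquad\sigma(G'_{(i)})\to s',\qquad\{T(G'_{(i)})-T(G_{(i)})\}/h_i\to\mu\in[-\infty,\infty].$$

Fix $y>0$ and take $n=\lceil y^2/h_i^2\rceil$. The Hellinger affinity of the two product measures is $(1-h_i^2/2)^n$, which tends to $e^{-y^2/2}$. Affinity does not decrease under measurable maps, and it is upper semicontinuous under weak convergence.

Apply these facts and Corollary 3.3 to $\sqrt n\{T_n-T(G_{(i)})\}$. They show that $\mu$ is finite, and that $N(0,s^2)$ and $N(y\mu,s'^2)$ have affinity at least $e^{-y^2/2}$. Letting $y\to0$ gives $s=s'$. If $s=0$, then $\mu=0$. Otherwise the affinity is $\exp\{-y^2\mu^2/(8s^2)\}$, so $|\mu|\le2s$. $\square$

REMARK. The proof of (ii) uses only uniform linearity on $\mathcal G$. The segment joining any two distributions can be divided into a bounded number of steps of small Hellinger length. Hence every functional that is uniformly linear on $\mathcal G$ is bounded.

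REMARK. Suppose that $\theta$ is pathwise differentiable at $F$, with an efficient influence function $\psi_F$ that lies in the closure of the set of scores. Along a submodel with score $u$, the ratio of the change in $\theta$ to the Hellinger distance tends in absolute value to $2|F(\psi_Fu)|/\|u\|_F$. Thus no extension has a constant smaller than $2\sigma(F)$ in (ii). This is the kind of local optimality that Beran (1977) found for the minimum Hellinger distance functional in parametric models.

The bounds in (i) cannot be improved at this level of generality. Let $q=2/(1-2\beta)$. The mean has order $\beta$ on the model $\{F:E_F|X|^q\le1\}$, and moving mass $\epsilon$ from zero to $\epsilon^{-1/q}$ changes it by $\epsilon^{1/2+\beta}$. Similarly, let $\omega$ be any bounded positive function with $\omega(\epsilon)\to0$ as $\epsilon\to0$. The distributions obtained by moving mass $\epsilon$ from zero to $\omega(\epsilon)\epsilon^{-1/2}$ form a uniformly square integrable family, so no fixed rate can replace $o(\epsilon^{1/2})$.

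The hypothesis of Theorem 3.1 is only a statement in probability about the given estimator. Nevertheless, the new estimator satisfies a finite sample bound with the Gaussian leading constant. For the mean, this constant was attained under weaker moment assumptions by Lee and Valiant (2022); see also Minsker (2022).

**THEOREM 4.2.** *In the setting of Theorem 3.1, let the sample come from $F\in\mathcal F$, and let $1\le x\le n$. With probability at least $1-4e^{-x}$, for every $\epsilon$ and every data set $X^*$ obtained by replacing at most $\epsilon n$ observations,*

$$|T_n(X^*)-\theta(F)|\le\sigma(F)\sqrt{2x/n}+B\big\{(x/n)^{1/2+\beta/4}+\epsilon^{1/2+\beta}\big\}.$$

PROOF. By Theorem 4.1(i), it suffices to treat the original sample. Let $k=2^a$ be the largest power of two not exceeding $(n/x)^{1/4}$. Then

$$T_n-\theta(F)=(U_nS_a-E_FS_a)+\sum_{a<j\le J}(U_n\Delta_j-E_F\Delta_j)+\{E_FS_J-\theta(F)\}.$$

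The last term is at most $\tau_J\le Bn^{-1/2-\beta}$ in absolute value.

We have $|S_a|\le\sum_j\tau_j\le B$. By (3), the standard deviation of $S_a$ is at most $\{\sigma(F)+\lambda_a\}/\sqrt k$. Lemma 2.2(iii) and Bernstein's inequality show that, with probability at least $1-2e^{-x}$, the absolute value of the first term is at most

$$\{\sigma(F)+\lambda_a\}(1+2k/n)\sqrt{2x/n}+Bkx/n .$$

By Lemma 2.2(iii) and Hoeffding's lemma, the $j$th summand of the middle term is sub-Gaussian with scale at most $\lambda_j\sqrt{2/n}$. By Hölder's inequality, the scale of the sum is at most the sum of the scales. So the absolute value of the sum is at most $B\lambda_a\sqrt{x/n}$, with probability at least $1-2e^{-x}$.

It remains to note that $\lambda_a\le B(x/n)^{\beta/4}$ and $kx/n\le(x/n)^{3/4}$. $\square$

Breakdown concerns unbounded parameters, for which uniformity over all of $\mathcal G$ is impossible. Let $\mathcal N_\epsilon$ be the set of $G$ with $d_V(G,F)\le\epsilon$ for some $F\in\mathcal F$. It contains all mixtures $(1-\epsilon)F+\epsilon K$. Say that a statistic $Q$, based on a fixed number of observations, *resists* the level $\epsilon$ if there are $b<\infty$ and $p>1/2$ such that

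$$P_G\{|Q-\theta(F)|\le b\}\ge p\qquad\text{whenever }F\in\mathcal F\text{ and }d_V(G,F)\le\epsilon .$$

**THEOREM 4.3.** *Let $\theta$ be uniformly linear on $\mathcal F$, but not necessarily bounded, and let $Q$ resist the level zero. Then $\theta$ has an extension $T$, with the same influence function on $\mathcal F$, such that the following holds for every $\epsilon$ resisted by $Q$. The functional $T$ is uniformly linear on $\mathcal N_\epsilon$, and*

$$\sup\{|T(G)-\theta(F)|:F\in\mathcal F,\ d_V(G,F)\le\epsilon\}<\infty. \tag{12}$$

*Conversely, if an extension is uniformly linear on $\mathcal N_\epsilon$ and satisfies (12), then some statistic resists $\epsilon$.*

PROOF. Let $m(G)$ be the unique root of $E_G\tanh(Q-m)=0$. Suppose that $Q$ resists $\epsilon$ and that $d_V(G,F)\le\epsilon$. At $m=\theta(F)+b+u$, with $u>0$, the expectation is at most $1-p-p\tanh u$. This is negative for large $u$. The same argument on the other side gives $|m(G)-\theta(F)|\le b'$, where $b'$ depends only on $b$ and $p$. Hence

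$$\kappa(G)=E_G\,\mathrm{sech}^2\{Q-m(G)\}\ge p\,\mathrm{sech}^2(b+b')>0 .$$

Let $m_n$ be the root of $U_n\tanh(Q-m)=0$, and put $\phi=\tanh\{Q-m(G)\}$. The left side of this equation is decreasing in $m$ and has a bounded second derivative. By Lemma 2.2(i), its value at $m(G)$ is $G_n\dot\phi_G+O_p(n^{-1})$, and its slope there is $-\kappa(G)+O_p(n^{-1/2})$. Thus

$$m_n=m(G)+G_n\dot\phi_G/\kappa(G)+O_p(n^{-1})$$

uniformly on $\mathcal N_\epsilon$. So $m$ is uniformly linear there, with a bounded influence function $\psi_m$.

Choose $L>0$ with $|m-\theta|\le L/2$ on $\mathcal F$. The parameters $\cos(\theta/L)$ and $\sin(\theta/L)$ are bounded and uniformly linear on $\mathcal F$. Let $T_c$ and $T_s$ be their extensions from Theorem 3.2. Take a smooth function $h$ of compact support that equals $\arcsin$ on $[-0.6,0.6]$, and define

$$T=m+L\,h\{T_s\cos(m/L)-T_c\sin(m/L)\}.$$

Since $T-m$ is bounded, (12) holds. Since $T_c$, $T_s$ and their estimators are bounded, the chain rule shows that $T$ is uniformly linear on $\mathcal N_\epsilon$. On $\mathcal F$, the argument of $h$ is $\sin\{(\theta-m)/L\}$. There $T=\theta$, and the influence function is $\psi_m+(\psi_F-\psi_m)=\psi_F$.

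For the converse, take $Q=T_n$ with $n$ sufficiently large. $\square$

REMARK. Suppose that the observations are real and that the laws of $X_1-\theta(F)$, $F\in\mathcal F$, are tight. Then $Q=X_1$ resists every $\epsilon<1/2$, so a single extension has breakdown point at least $1/2$. In contrast to Theorem 4.1 of Park and Basu (2004), no singularity condition is placed on the contamination, and mass may be removed as well as added.

## 5. Models in this class

The only input to the results above is a uniform expansion under the model. We give four examples.

*Regular parametric models.* Consider an identifiable model on a Euclidean sample space with an open parameter set. Suppose that the root density is continuously differentiable in $L_2$ and that the information is nonsingular. Le Cam's one-step estimator is then uniformly linear on compact parameter sets, with the efficient influence function (Bickel *et al.* 1993, Section 2.5). Theorem 3.2 applies to each such set, in any dimension and without further moment conditions. No nonparametric density estimate is used.

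*The mean.* On any uniformly square integrable family, the sample mean is uniformly linear with zero remainder. The mean on that family therefore has an extension for which inference is valid uniformly over all distributions. The obstruction of Bahadur and Savage (1956) is removed by changing the functional only outside the family.

*Functionals of a density.* Let $\theta(F)=\int f^2$, where $f$ ranges over a Hölder ball of smoothness $s>d/4$ on $[0,1]^d$. Consider a projection $U$-statistic with $N$ basis functions, as in Laurent (1996). Its bias is $O(N^{-2s/d})$, and its degenerate part has variance $O(N/n^2)$. Its linear part differs from $2(f-\theta)$ by $O(N^{-s/d})$ in $L_2$. Taking $N\asymp n^{2d/(4s+d)}$ gives order

$$\beta=\frac{4s-d}{8s+2d}.$$

Theorem 3.1 gives a functional that equals $\int f^2$ on the ball and is estimated efficiently there. It is estimated with a remainder of the same order under every distribution, even one without a density.

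*Semiparametric models.* The theorems apply to adaptive location estimators (Beran 1978) and to estimators for missing data models (Robins *et al.* 2017), on any class over which their expansions satisfy (a) and (b). The smoothness assumptions defining such a class are then needed to identify $T$ with the original parameter. For a bounded parameter, they are not needed for the validity of the interval in Corollary 3.3.

Averaging over all subsamples is expensive, and it is not always required. For $n=2^J$, the statistic $S_J$ in (2) is a sum of block averages of the $\Delta_j$, and parts (ii) and (iii) of Lemma 2.2 hold for block averages. In the setting of Theorem 3.1, it therefore satisfies (3), the replacement bound of Theorem 4.1(i), and Theorem 4.2. Computing it requires one evaluation of the given estimator on each dyadic block.

Some limitations remain. The thresholds $\lambda_j$ depend on the uniform bounds assumed for the model, and we have not studied their selection from the data. The extension is not unique and is not claimed to be equivariant. Outside the model, the confidence intervals cover $T(G)$, whose distance from the uncontaminated parameter is controlled separately by Section 4. Finally, the total variation bounds are sharp over the class of models treated here, but a particular model may allow a smaller bias. It would be useful to know when that smaller bias can be kept together with the other properties.
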